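\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\hL}{\widehat{L}}

\title{A Short Convergence Proof for the Zeroth-order Asynchronous Doubly Stochastic Algorithm with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods minimize a function from its values alone. For smooth nonconvex finite sums, Gu, Huo and Huang (2016) introduced a lock-free method of this kind, AsyDSZOVR, with the rate $O(1/T)$ up to a finite-difference error. Their proof combines a variance bound, a delay bound and a Lyapunov function with recursively defined weights. We prove their main theorem in about a page with none of these tools. Under the parameters of the theorem, all search directions of an epoch stay close to one fixed vector, in every execution. One application of the mean value theorem per epoch then gives the result. The proof needs only two of the four original assumptions, and it allows arbitrary mini-batches and arbitrary delays within an epoch.
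\end{abstract}

\section{Introduction}

When an objective is a black box, or is observed only through bandit feedback, its gradient must be replaced by differences of function values. On large problems it is attractive to compute these differences on many cores without locks, each core handling a few samples and a few coordinates at a time. \citet{lian2016} proved the rate $O(1/\sqrt{T})$ for such a method, where $T$ is the number of updates. \citet{gu2016} added the SVRG correction of \citet{johnson2013} and obtained AsyDSZOVR, whose rate is $O(1/T)$ up to a finite-difference error. Further zeroth-order results of this type are due to \citet{gu2018} and \citet{ji2019}.

The analysis of AsyDSZOVR follows the pattern of \citet{reddi2016} and \citet{huo2016}. It bounds the second moment of the estimator, sums the errors over windows of delayed updates, builds a Lyapunov function, and solves a backward recursion for its weights. Later analyses of related first-order methods are lighter. \citet{li2018} removed the Lyapunov function for sequential SVRG, and \citet{jiang2026} treat a delayed recursive estimator without one. These are the simplest arguments we know for randomized methods of this kind. Both still bound the variance of the estimator and then charge it to the accumulated movement of the iterates.

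The problem under study is
\begin{equation}\label{problem}
\min_{x\in\R^N} f(x)=\frac1l\sum_{i=1}^l f_i(x),
\end{equation}
with smooth components $f_i$ and no convexity assumption.

We show that the main theorem of \citet{gu2016} requires no variance estimate. Its step size and epoch length force every direction computed in an epoch to lie within relative distance $1/(4N)$ of the finite-difference gradient at the snapshot (Lemma~\ref{lem}). The theorem follows from this deterministic fact, the mean value theorem and linearity of expectation (Theorem~\ref{main}). The original statement contains an unspecified constant $\sigma$. A separate short computation shows that nothing is lost in this constant either (Theorem~\ref{sharp} and Remark~\ref{compare}).

The underlying viewpoint is classical for incremental methods, where a whole cycle is treated as one gradient step with an error \citep{bertsekas2000}. \citet{malinovsky2021} analyze SVRG with small steps under shuffled and cyclic orders. \citet{mitra2021} bound the drift of gradient-corrected local steps by the gradient at the snapshot, and Lemma~\ref{lem} is an estimate of that type. \citet{jiang2026} note that a full refresh limits the effect of delays. Our contribution is to observe that the theorem for AsyDSZOVR lies in this deterministic regime, and to give a coordinatewise argument that handles inconsistent reads, coordinate sampling and finite differences together.

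Section~\ref{algorithms} recalls the algorithm and its parameters. Section~\ref{analysis} contains the proofs, and Section~\ref{conclusion} discusses their scope.

\section{Algorithms}\label{algorithms}

We use the algorithm and the shared-memory model of \citet{gu2016} without change.

\subsection{Brief Review of AsyDSZOVR}

Fix $\mu_1,\dots,\mu_N\ge0$, and let $e_1,\dots,e_N$ be the standard basis of $\R^N$. Define
\[
G(x;h)=\sum_{j=1}^N\frac{h(x+\mu_je_j)-h(x-\mu_je_j)}{2\mu_j}\,e_j,
\qquad g(x)=G(x;f)=\frac1l\sum_{i=1}^lG(x;f_i).
\]
If $\mu_j=0$, the quotient means the partial derivative $\nabla_jh(x)$. Let $P_J$ be the projection onto the coordinates in a set $J$. Each update uses $b$ samples and $Y$ coordinates, through the block estimator $\frac NY P_JG$. We absorb the factor $N/Y$ into the step size $\gamma$ by writing
\[
\eta=\gamma N/Y.
\]

The algorithm starts at $x^0$ and runs $S$ epochs of $m$ updates, so that $T=Sm$. Epoch $s+1$ computes $g$ at the snapshot $x^{s+1}_0=x^s$ and ends at $x^{s+1}=x^{s+1}_m$. We omit the superscript inside an epoch. The threads concurrently produce the updates $t=0,\dots,m-1$, each in three steps.
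\begin{enumerate}
\item \textbf{Read:} A thread copies the shared vector without a lock. Its copy may miss any coordinates of earlier updates:
\begin{equation}\label{read}
\hx_t=x_t+\eta\sum_{k\in K(t)}B_kP_{J(k)}\hv_k .
\end{equation}
Here $K(t)\subseteq\{0,\dots,t-1\}$, and the $B_k$ are diagonal matrices with entries in $\{0,1\}$.

\item \textbf{Compute:} It draws a mini-batch $\mathcal B(t)$ of size $b$ and a uniformly random set $J(t)$ of $Y$ coordinates. It evaluates those coordinates of
\begin{equation}\label{compute}
\hv_t=g(x_0)+\frac1b\sum_{i\in\mathcal B(t)}\bigl(G(\hx_t;f_i)-G(x_0;f_i)\bigr).
\end{equation}

\item \textbf{Update:} It applies the step
\begin{equation}\label{update}
x_{t+1}=x_t-\eta P_{J(t)}\hv_t .
\end{equation}
\end{enumerate}
As in the original model, the $x_t$ are ideal iterates, and only $x_0$ and $x_m$ are taken to agree with the shared memory.

\subsection{Length of an Epoch}

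\citet{gu2016} take $0<\alpha<1$, $0<u_0<1$ and $b<l^\alpha$. With the Lipschitz constant $\tL$ defined below, their parameters satisfy
\begin{equation}\label{parameters}
\gamma=\frac{u_0b}{\tL l^\alpha},\qquad 1\le m\le\frac{Yl^\alpha}{5u_0bN^2}.
\end{equation}
Their proof sets $m$ to the largest integer in this range, and we allow any of them. Multiplying the two relations gives the only property of the parameters that we need:
\begin{equation}\label{short}
\tL\eta m\le\frac1{5N}.
\end{equation}
Table~\ref{table} lists the steps of earlier analyses that this inequality lets us omit.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the convergence proofs.}\label{table}
\smallskip
\begin{tabular}{l|l|c|c|c}
\hline
\textbf{Analysis}&\textbf{Method}&\textbf{Lyapunov}&\textbf{Variance}&\textbf{Sums over}\\
&&\textbf{recursion}&\textbf{bound}&\textbf{delays}\\ \hline
\citet{gu2016}&AsyDSZOVR&Yes&Yes&Yes\\
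\citet{li2018}&sequential, first-order&No&Yes&--\\
\citet{jiang2026}&delayed, first-order&No&Yes&Yes\\
This paper&AsyDSZOVR&No&No&No\\ \hline
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{analysis}

We first record the two assumptions and the two elementary facts on which the proof rests.

\begin{enumerate}
\item \textbf{Lipschitz constant of the gradients.}
\begin{assumption}\label{assL}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\item \textbf{Lipschitz constant of the finite differences.}
\begin{assumption}\label{assG}
Every $G(\cdot\,;f_i)$ is $\tL$-Lipschitz, where $\tL>0$.
\end{assumption}
This is the assumption of \citet{gu2016} on the ``mixtured gradient''. They state it for a generic function and apply it to each $f_i$ in their first lemma. By averaging, $g$ is also $\tL$-Lipschitz. Their other two assumptions are a bound $\tau$ on the delays and the inequality $\|g\|\le\hL\|\nabla f\|$. Theorem~\ref{main} uses neither.

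\item \textbf{Finite-difference error.} The coordinate $g_j(x)$ is the mean of $\nabla_jf(x+ue_j)$ over $u\in[-\mu_j,\mu_j]$, and the mean of $|u|$ is $\mu_j/2$. Hence, as in \citet{lian2016},
\begin{equation}\label{bias}
|g_j(x)-\nabla_jf(x)|\le\delta_j:=\frac{L\mu_j}2,
\qquad\|\delta\|^2=\frac{N\omega}4,
\qquad\text{where }\ \omega:=\frac{L^2}N\sum_{j=1}^N\mu_j^2 .
\end{equation}

\item \textbf{Coordinate sampling.} Since $J(t)$ is drawn uniformly after the snapshot is fixed,
\begin{equation}\label{sampling}
\Pr\bigl(j\in J(t)\mid x_0\bigr)=Y/N\qquad\text{for all }j\text{ and }t.
\end{equation}
Theorem~\ref{main} uses nothing else about the randomness. A run has finitely many possible trajectories, so all expectations are finite.
\end{enumerate}

Lemma~\ref{lem} controls one epoch. Theorem~\ref{main} is the main theorem of \citet{gu2016}, namely the second theorem of their Section~3. Theorem~\ref{sharp} refines its constant.

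\begin{lemma}\label{lem}
Suppose that Assumption~\ref{assG} and \eqref{short} hold. Put $a=g(x_0)$ and $\rho=\|a\|/(4N)$. In every execution, for all $t<m$ and all $z$ in the convex hull of $x_0,\dots,x_m$,
\[
\|\hv_t-a\|\le\rho\qquad\text{and}\qquad\|g(z)-a\|\le\rho .
\]
\end{lemma}

\begin{proof}
Let $M=\max_{t<m}\|\hv_t\|$. By \eqref{read} and \eqref{update}, each of $x_t-x_0$ and $\hx_t-x_0$ is a sum of at most $m$ vectors $-\eta\hv_k$, each with some coordinates set to zero. So all the points $x_t$, $\hx_t$ and $z$ lie within $\eta mM$ of $x_0$. By \eqref{compute} and Assumption~\ref{assG}, both norms in the statement are at most $\tL\eta mM\le M/(5N)$. In particular $M\le\|a\|+M/5$, which gives $M/(5N)\le\rho$.
\end{proof}

\begin{theorem}\label{main}
Under Assumptions~\ref{assL} and~\ref{assG}, AsyDSZOVR with the parameters \eqref{parameters} satisfies
\begin{equation}\label{rate}
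\frac1T\sum_{s=0}^{S-1}\sum_{t=0}^{m-1}\E\|\nabla f(x^{s+1}_t)\|^2
\le\frac{\tL l^\alpha\bigl(f(x^0)-\E f(x^S)\bigr)}{\sigma bT}+\frac{Nu_0\omega}{4\sigma}
\end{equation}
with $\sigma=u_0/12$.
\end{theorem}

The original statement also defines sequences $c_t$ and $\beta_t$. We omit them because they enter neither the algorithm nor the bound. The original proof needs $u_0$ to be sufficiently small, whereas here every $u_0$ in \eqref{parameters} is allowed.

\begin{proof}
Fix an epoch. By the mean value theorem and \eqref{update}, there is a point $z$ on the segment from $x_0$ to $x_m$ such that
\begin{equation}\label{mvt}
f(x_0)-f(x_m)=\eta\sum_{t=0}^{m-1}\sum_{j\in J(t)}\nabla_jf(z)\,\hv_{t,j}.
\end{equation}
Every term satisfies
\begin{align*}
2\nabla_jf(z)\,\hv_{t,j}
&\ge2g_j(z)\hv_{t,j}-\hv_{t,j}^{\,2}-\delta_j^2\\
&=g_j(z)^2-\bigl(g_j(z)-\hv_{t,j}\bigr)^2-\delta_j^2
\ \ge\ \tfrac34a_j^2-7\rho^2-\delta_j^2 ,
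\end{align*}
where the first inequality uses \eqref{bias}, and the second uses Lemma~\ref{lem} and $p^2\ge\frac34q^2-3(p-q)^2$ with $p=g_j(z)$, $q=a_j$. The last expression depends only on $j$ and $x_0$. We insert it in \eqref{mvt} and use \eqref{sampling} and $N\rho^2\le\|a\|^2/16$ to obtain
\begin{equation}\label{decrease}
\E\bigl[f(x_0)-f(x_m)\mid x_0\bigr]\ge\frac{\gamma m}2\Bigl(\tfrac5{16}\|a\|^2-\|\delta\|^2\Bigr).
\end{equation}
On the other hand, Lemma~\ref{lem} and \eqref{bias} give
\begin{equation}\label{gradient}
\|\nabla f(x_t)\|^2\le\Bigl(\tfrac54\|a\|+\|\delta\|\Bigr)^2\le6\Bigl(\tfrac5{16}\|a\|^2+\|\delta\|^2\Bigr),
\end{equation}
where the last two expressions differ by $5(\|a\|/4-\|\delta\|)^2$. With $\sigma=u_0/12$, inequalities \eqref{decrease} and \eqref{gradient} yield
\begin{equation}\label{epoch}
\frac{\sigma\gamma}{u_0}\sum_{t=0}^{m-1}\E\|\nabla f(x_t)\|^2\le\E f(x_0)-\E f(x_m)+\gamma m\|\delta\|^2 .
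\end{equation}
Sum over the epochs and divide by $\sigma\gamma T/u_0$. Since $u_0/\gamma=\tL l^\alpha/b$ and $\|\delta\|^2=N\omega/4$, the result is \eqref{rate}.
\end{proof}

\citet{gu2016} ask only that $\sigma$ be a small positive number independent of $l$, so their theorem is now proved. The value produced inside their proof is always below $u_0/2$. For completeness, we recover this sharper constant from Lemma~\ref{lem} and the standard descent computation (see, e.g., \citealp{li2021}).

\begin{theorem}\label{sharp}
In the setting of Theorem~\ref{main}, let $J(t)$ be independent of $(x_t,\hv_t)$, as in the original analysis. Then \eqref{rate} holds
\begin{enumerate}
\item[(i)] with $\sigma=u_0/2$, if $L\eta\le1/9$;
\item[(ii)] with $\sigma=u_0\bigl(\frac12-2\hL^2L\eta\bigr)$, if this is positive and $\|g(x)\|\le\hL\|\nabla f(x)\|$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
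By Lemma~\ref{lem}, the vectors $\hv_t$ and $g(x_t)$ have norm at least $3\rho$ and differ by at most $2\rho$. With \eqref{bias}, this gives $\|\nabla f(x_t)-\hv_t\|^2\le2\|\delta\|^2+\frac89\|\hv_t\|^2$. Using the $L$-smoothness of $f$ and averaging over $J(t)$, we get
\begin{align*}
\tfrac2\gamma\,\E\bigl[f(x_t)-f(x_{t+1})\bigr]
&\ge\E\bigl[2\langle\nabla f(x_t),\hv_t\rangle-L\eta\|\hv_t\|^2\bigr]\\
&=\E\bigl[\|\nabla f(x_t)\|^2-\|\nabla f(x_t)-\hv_t\|^2+(1-L\eta)\|\hv_t\|^2\bigr]\\
&\ge\E\|\nabla f(x_t)\|^2-2\|\delta\|^2+\bigl(\tfrac19-L\eta\bigr)\E\|\hv_t\|^2 .
\end{align*}
In case (i) the last term is nonnegative. In case (ii) it is at least $-4\hL^2L\eta\,\E\|\nabla f(x_t)\|^2$, because $\|\hv_t\|\le2\|g(x_t)\|$. In both cases, summing over $t$ gives \eqref{epoch}, and hence \eqref{rate}.
\end{proof}

\begin{remark}\label{compare}
The original proof gives $\sigma=\varrho_3u_0$, where $\varrho_3\le\frac12-2\hL L\gamma Y/N$. Part (i) improves on this whenever $L\eta\le1/9$. That condition holds for every $u_0\le Y\tL/(9NL)$, since $b<l^\alpha$. By \eqref{short}, it is also automatic if $L\le\tL$ and $Nm\ge2$.

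For the remaining step sizes, two slips in the printed $\varrho_3$ must be corrected. First, the original descent estimate uses the factor $Y/N$ for the second moment of the block estimator, whereas $\E_J\|\frac NYP_Jv\|^2=\frac NY\|v\|^2$. Second, squaring $\|g\|\le\hL\|\nabla f\|$ produces $\hL^2$ rather than $\hL$. The corrected value satisfies $\varrho_3\le\frac12-2\hL^2L\eta$, so part (ii) covers it. We do not claim the uncorrected value when $L\eta>1/9$.
\end{remark}

The two corollaries of \citet{gu2016} are special cases. The first follows by setting $\omega=0$ in \eqref{rate}, and the second by taking $K(t)=\emptyset$ in \eqref{read}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main} or~\ref{sharp}, if $\omega=0$, then
\[
\frac1T\sum_{s=0}^{S-1}\sum_{t=0}^{m-1}\E\|\nabla f(x^{s+1}_t)\|^2\le\frac{\tL l^\alpha\bigl(f(x^0)-\E f(x^S)\bigr)}{\sigma bT}.
\]
The right side is $O(1/T)$ when $f$ is bounded below.
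\end{corollary}

\begin{corollary}
Theorems~\ref{main} and~\ref{sharp} and Corollary~\ref{cor} hold for DSZOVR, the version of the algorithm with a single thread.
\end{corollary}

\section{Conclusion}\label{conclusion}

The convergence theorem for AsyDSZOVR follows from one deterministic estimate and the mean value theorem, because each epoch behaves like a single inexact gradient step. The argument needs no delay parameter and no comparison between $g$ and $\nabla f$. It also allows the mini-batches and the reads to depend on the sampled coordinates, a dependence that is a known obstacle in asynchronous analyses \citep{sun2017,leblond2018}. The proof does rely on the epoch length fixed by \citet{gu2016}. It does not address the longer epochs of \citet{reddi2016}, whose analysis exploits cancellation between random samples.

\end{document}
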